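# ε-Greedy Is Optimal in Polynomial Time for Bandits with Multi-Output Generalized Linear Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $K$-armed bandit with covariates in which the vector of mean rewards is $\sigma(W^*x)$. The matrix $W^*\in\mathbb R^{K\times d}$ is unknown, and $\sigma$ is a known link, such as the gradient of a smooth convex function. When computation is free, regret $\tilde O(\sqrt{dT})$ is attainable for every such link. We determine the regret exponents attainable in polynomial time, assuming that Learning with Errors is hard. Let $\kappa\ge0$ be the strong monotonicity constant of the link. For $K\ge3$ the optimal rate is $\min\{T^{4/5},\kappa^{-1/3}T^{2/3}\}$, and $\epsilon$-greedy with inverse probability weighting attains it. For $K=2$ it is $\min\{T^{3/4},(T/\kappa)^{1/2}\}$. If $K\ge3$, $\kappa$ is a positive constant and the link has Hölder smoothness $\beta\in[1,2]$, it is $T^{2/(2+\beta)}$. The lower bounds use explicit links, i.i.d. covariates and Bernoulli rewards. They also show that the slow rate of GLMtron cannot be improved in polynomial time for regression with two outputs.

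**MSC 2020 subject classification:** Primary: 68Q32; Secondary: 62L05, 62J12, 68Q17.

**Keywords and phrases:** Contextual bandits, generalized linear models, $\epsilon$-greedy, inverse probability weighting, statistical-computational gap, Learning with Errors

## 1 Introduction

In recommendation, treatment assignment and classification from user feedback, a learner sees a covariate, picks one of finitely many arms, and observes the reward of that arm alone. The mean rewards of different arms are often coupled. For example, the probability that a user prefers one item depends on the scores of all the items. The standard model for this coupling is the multi-output generalized linear model, in which the vector of means is $\sigma(W^*x)$ and $\sigma$ is the gradient of a convex function (Kivinen and Warmuth, 2001; Agarwal, 2013; Agarwal et al., 2014; Blondel et al., 2020). When all outputs are observed, this model can be fitted by convex optimization.

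Under bandit feedback there are two general approaches. The first reduces the problem to least squares regression on the observed rewards and achieves regret of order $\sqrt T$ (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022). For our model, however, the required regression is not convex. The second explores uniformly with probability $\epsilon$ and divides each residual by the probability of the chosen arm. These weights restore the convex full-information problem in expectation, so the method is efficient, but its regret bound is far above $\sqrt T$.

This leaves the question of whether an efficient policy can match the first approach, or at least improve on the second. Daniely and Helbertal (2013) raised the general question of the computational price of bandit information, in the setting of multiclass classification. A related issue for generalized linear bandits is whether efficient methods must pay for the smallest curvature $\kappa$ of the link. To our knowledge, neither question has been answered for multi-output models. We answer both under the Learning with Errors (LWE) assumption. With three or more arms, no polynomial-time policy improves on the worst-case exponents of $\epsilon$-greedy, in $T$ or in $\kappa$.

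### 1.1 Contributions

The table lists the optimal rates for fixed $K$. The upper bounds hold up to factors polynomial in $d$ and $\log T$. The lower bounds hold up to a factor $T^{\delta}$, in a dimension $d\le T^\delta$, for every $\delta>0$.

| Problem | Unlimited computation | Polynomial time |
|---|---|---|
| Regression error, $K\ge2$ | $T^{-1}$ | $\min\{T^{-1/2},(\kappa T)^{-1}\}$ |
| Regret, $K\ge3$ | $T^{1/2}$ | $\min\{T^{4/5},\kappa^{-1/3}T^{2/3}\}$ |
| Regret, $K=2$ | $T^{1/2}$ | $\min\{T^{3/4},(T/\kappa)^{1/2}\}$ |
| Regret, $K\ge3$, constant $\kappa>0$, smoothness $\beta\in[1,2]$ | $T^{1/2}$ | $T^{2/(2+\beta)}$ |

- Our main result is Theorem 3, which shows that $\epsilon$-greedy is optimal among polynomial-time policies. The exponent $4/5$ is forced by a single link with three arms. The link does not depend on $T$ or $d$.
- Theorem 2 treats supervised regression. Efficient estimators face a choice between a slow rate and a factor $1/\kappa$, although neither is statistically necessary. The result covers improper estimators.
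- Theorems 4 and 5 identify two situations in which one can efficiently do better: two arms, and links that are both smooth and strongly monotone. For each we give an algorithm and a matching lower bound. In the second, every exponent between $1/2$ and $2/3$ occurs.

### 1.2 Related work

GLMtron (Kakade et al., 2011) learns a model with a scalar monotone Lipschitz link to squared error $O(T^{-1/2})$. Agarwal et al. (2014) develop multi-output versions. Generalized linear bandits with a scalar link were introduced by Filippi et al. (2010), whose regret bound scales with $1/\kappa$. Jun et al. (2017) give efficient online updates, and Faury et al. (2020) remove $\kappa$ from the leading term for the logistic link. For general scalar links, Foster and Rakhlin (2020) obtain efficient regret $T^{3/4}$ without curvature and $\sqrt T$ with it. In these bandit models each mean depends on a single index, so a single reward supplies a stochastic gradient of a convex loss. This fails when the outputs are coupled.

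Uniform exploration for contextual bandits was analysed by Langford and Zhang (2007). Its combination with inverse probability weighting (IPW) appears in the Banditron (Kakade et al., 2008), and in the linear and kernel regression policies of Chen et al. (2021) and Arya and Sriperumbudur (2023). We use the same two properties of the weights as they do: conditional unbiasedness, and a second moment of order $1/\epsilon$. Our upper bounds also use the online Newton step (Hazan et al., 2007), inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), and the query rule of Cesa-Bianchi et al. (2009).

Our lower bounds draw on three earlier ideas. Lattice-based decryption functions are hard to learn (Klivans and Sherstov, 2009), and so are periodic functions of a linear form (Song et al., 2021). Weakly leaking a secret creates a gap between efficient and inefficient sample complexity (Decatur et al., 1999; Servedio, 2000; Shalev-Shwartz et al., 2012). An informative but costly action forces regret $T^{2/3}$ in partial monitoring (Cesa-Bianchi et al., 2006). The new step is to fit these mechanisms inside the gradient of one convex function, at the largest amplitude that convexity permits. This is what makes the exponents tight.

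Other computational barriers concern different models. Diakonikolas et al. (2023) prove a quadratic gap in sample complexity for noisy halfspaces, for statistical query and low-degree algorithms. Beygelzimer et al. (2019) prove a lower bound for separable bandit classification, for algorithms that ignore negative feedback. Golowich et al. (2024) separate reinforcement learning from regression in block MDPs.

### 1.3 Organization

Section 2 describes the model and the hardness assumption, and Section 3 gives the algorithms. Sections 4 and 5 state the results for estimation error and regret. Section 6 discusses their limits, and Section 7 contains the proofs.

## 2 Background and problem setup

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The closed unit ball of $\mathbb R^K$ is $\mathbb B$, and its standard basis is $e_1,\dots,e_K$. Let $\mathcal W=\{W\in\mathbb R^{K\times d}:\|W\|_F\le1\}$. For $V\succ0$, put $\|W\|_V^2=\operatorname{Tr}(WVW^\top)$, and let $\Pi_V$ be the projection onto $\mathcal W$ in this norm. Throughout, $K,T\ge2$.

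### 2.2 Problem setup

In round $t=1,\dots,T$, the learner sees $X_t\in\mathbb R^d$ with $\|X_t\|\le1$. It draws an arm $A_t$ from a distribution $\pi_t$ and observes $Y_t\in[0,1]$. Let $\mathbb E_t$ denote expectation given the past and $X_t$. We assume

$$\mathbb E_t[Y_t\mid A_t=a]=\mu_{t,a},\qquad \mu_t=\sigma(W^*X_t),\tag{1}$$

where $W^*\in\mathcal W$ is unknown and $\sigma:\mathbb B\to[0,1]^K$ is known. For a known $\kappa\in[0,1]$ and all $z,z'\in\mathbb B$, the link satisfies:

**(A1)** $\langle\sigma(z)-\sigma(z'),z-z'\rangle\ge\|\sigma(z)-\sigma(z')\|^2$.

**(A2)** $\langle\sigma(z)-\sigma(z'),z-z'\rangle\ge\kappa\|z-z'\|^2$.

Assumption (A1) implies that $\sigma$ is 1-Lipschitz. It holds for every 1-Lipschitz gradient of a convex function on $\mathbb R^K$ (Baillon and Haddad, 1977), including softmax and sparsemax. When $\kappa=0$, (A2) adds nothing. We write

$$\Lambda=\frac{d\log(1+T)}{\kappa}\in[1,\infty].$$

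**Definition 1.** The regret of a policy is $R_T=\mathbb E\sum_{t=1}^T(\max_a\mu_{t,a}-\mu_{t,A_t})$.

The statistical benchmark is known. Exponential weights on a $(1/T)$-net of $\mathcal W$ has square-loss regret $O(Kd\log T)$. The reduction of Foster and Rakhlin (2020) turns this into $R_T=O(K\sqrt{dT\log T})$, for every $\kappa$. The net has $T^{\Theta(Kd)}$ points.

### 2.3 Computational model

Our algorithms use polynomially many arithmetic operations, evaluations of the link or its Jacobian, and projections onto a ball in a quadratic norm. As usual, we ignore rounding. Their regret bounds allow adaptively chosen covariates.

In the lower bounds, an algorithm has *size* $S$ if randomized Boolean circuits of total size $S$ compute all its outputs. The circuits may depend arbitrarily on $\sigma$, $d$ and $T$. The covariates will have rational coordinates with $O(\log T)$ bits.

An LWE sample with secret $\mathbf s\in\mathbb Z_q^n$ is a pair $(\mathbf a,b)$, where $\mathbf a$ is uniform on $\mathbb Z_q^n$ and $b=\langle\mathbf a,\mathbf s\rangle+\xi\bmod q$ for an independent error $\xi$.

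**(A4) LWE.** There are a constant $c_0$, moduli with $8\le q(n)\le n^{c_0}$ for large $n$, and integer error distributions such that, for every constant $C$, as $n\to\infty$:

1. $n^C\,\mathbb P(|\xi|>q/16)\to0$.
2. The largest advantage of a circuit of size $n^C$ in distinguishing $n^C$ independent LWE samples, with a common uniform secret, from uniform pairs tends to zero.

This is the usual non-uniform LWE assumption with polynomial modulus. Regev (2009) bases it on the quantum hardness of worst-case lattice problems. The remaining assumption, (A3), is a smoothness condition used only in Section 5.1.

For each $K\ge2$ and $\beta\in[1,2]$, Section 7 constructs one explicit map $\sigma^\beta$, independent of $T$ and $d$. For $\kappa\in[0,1/100]$, the link

$$\sigma^{\beta,\kappa}(z)=\sigma^\beta(z)+\kappa z$$

satisfies (A1) and (A2).

**Definition 2.** A rate $r(T,\kappa)$ is a *polynomial-time lower bound for $\sigma^\beta$* if the following holds. For all $C,\delta>0$ and all sufficiently large $T$, there is $d\le T^\delta$ such that, for every $\kappa\in[0,1/100]$, every algorithm of size $T^C$ has loss at least $T^{-\delta}r(T,\kappa)$ on some instance with link $\sigma^{\beta,\kappa}$, i.i.d. covariates in $\mathbb R^d$ and Bernoulli rewards.

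The loss will be either regret or prediction error. The dimension has to grow with $T$, since for fixed $d$ the net above has polynomial size.

## 3 $\epsilon$-greedy algorithm & IPW estimator

### 3.1 $\epsilon$-greedy algorithm

Start with $W_1=0$, and repeat the following steps.

1. **Predict.** Compute $\hat\mu_t=\sigma(W_tX_t)$ and an arm $\hat a_t\in\arg\max_a\hat\mu_{t,a}$.
2. **Randomize.** Draw $A_t$ from $\pi_t(a)=(1-\epsilon)I\{a=\hat a_t\}+\epsilon/K$.
3. **Update.** Observe $Y_t$, and compute $W_{t+1}$ from (2) and (3) below with $w_t=1$.

### 3.2 Inverse probability weighted estimator

The estimator has a parameter $\lambda\ge1$ and weights $w_t\in[0,1]$, each determined by the past and $X_t$. Starting from $V_0=\lambda I$, it sets

$$V_t=V_{t-1}+\kappa w_tX_tX_t^\top,\qquad W_{t+1}=\Pi_{V_t}\big(W_t-g_tX_t^\top V_t^{-1}\big).\tag{2}$$

Under bandit feedback we take

$$g_t=\frac{w_t\,(\hat\mu_{t,A_t}-Y_t)}{\pi_t(A_t)}\,e_{A_t}.\tag{3}$$

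Then $\mathbb E_tg_t=w_t(\hat\mu_t-\mu_t)$ and $\mathbb E_t\|g_t\|^2\le w_t^2\sum_a1/\pi_t(a)$. Dividing by $\pi_t$ gives all coordinates of the residual the same weight, which is what allows (A1) to be applied.

### 3.3 Two variants

Given scores $m\in\mathbb R^K$ with maximizer $\hat a$, and $\gamma>0$, *inverse gap weighting* is the distribution

$$\pi(a)=\frac1{K+\gamma(m_{\hat a}-m_a)}\quad(a\ne\hat a),\qquad\pi(\hat a)=1-\sum_{a\ne\hat a}\pi(a).\tag{4}$$

**Two-arm policy.** For $K=2$, draw $A_t$ from (4) with $m=\hat\mu_t$. Update by (2) and (3) with $w_t=\min_a\pi_t(a)$.

**Linearized policy.** Suppose that $\kappa>0$ and $\sigma$ is differentiable. Put $Q=K^2\Lambda$ and $\lambda=1$, and fix $\rho\in(0,1]$. Keep a second estimate $\Theta\in\mathcal W$ and a $Kd\times Kd$ matrix $S$, initially $0$ and $I$.

1. **Explore.** If $4Q\,X_t^\top V_{t-1}^{-1}X_t>\rho^2$, draw $A_t$ uniformly and apply (2) and (3) with $w_t=1$.
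2. **Linearize.** Otherwise set $w_t=0$, so that $W_t$ and $V_{t-1}$ are unchanged, and define
$$L_{t,a}(\Theta)=\hat\mu_{t,a}+\langle\nabla\sigma_a(W_tX_t),(\Theta-W_t)X_t\rangle.$$
Draw $A_t$ from (4) with $m_a=L_{t,a}(\Theta)$. View $\phi_t=\nabla\sigma_{A_t}(W_tX_t)X_t^\top$ and $\Theta$ as vectors in $\mathbb R^{Kd}$. Replace $S$ by $S+\phi_t\phi_t^\top$. Then replace $\Theta$ by the projection of $\Theta-(L_{t,A_t}(\Theta)-Y_t)S^{-1}\phi_t$ onto $\mathcal W$ in the norm $(\Theta^\top S\Theta)^{1/2}$.

## 4 Estimation error: Convergence rates

The first result is a weighted version of the standard analyses of GLMtron and the online Newton step. For $B\ge1$, define

$$\mathcal E(B)=2\min\{\sqrt{BT},\,B\Lambda\}.$$

**Theorem 1.** *Assume (A1) and (A2). Suppose that the vectors in (2) satisfy $\mathbb E_tg_t=w_t(\hat\mu_t-\mu_t)$ and $\mathbb E_t\|g_t\|^2\le Bw_t$. Choose $\lambda=\sqrt{BT}$ if the first term attains the minimum in $\mathcal E(B)$, and $\lambda=1$ otherwise. Then*

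$$\mathbb E\sum_{t=1}^Tw_t\|\hat\mu_t-\mu_t\|^2\le\mathcal E(B).$$

In supervised regression, the learner receives $T$ i.i.d. pairs $(X_t,\mathbf Y_t)$, with $\mathbf Y_t\in[0,1]^K$ and $\mathbb E[\mathbf Y_t\mid X_t]=\mu_t$. Given a fresh covariate $X_{T+1}$, it outputs a vector $\hat m$. Its prediction error is $\mathbb E\|\hat m-\mu_{T+1}\|^2$.

**Theorem 2.** *Let $K\ge2$.*

*(i) Assume (A1) and (A2). Run (2) with $w_t=1$, $g_t=\hat\mu_t-\mathbf Y_t$ and $\lambda$ as in Theorem 1 for $B=K$. Then $\hat m=T^{-1}\sum_t\sigma(W_tX_{T+1})$ has prediction error at most $2\min\{\sqrt{K/T},\,K\Lambda/T\}$.*

*(ii) Under (A4), $\min\{T^{-1/2},(\kappa T)^{-1}\}$ is a polynomial-time lower bound on prediction error for $\sigma^1$.*

**Remark 1.** For fixed $K$, least squares over a net has prediction error $O(d\log T/T)$ for every $\kappa$. Thus the slow rate and the factor $1/\kappa$ are both purely computational costs.

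## 5 Regret analysis

We now state the main result.

**Theorem 3.** *(i) Assume (A1) and (A2). Run $\epsilon$-greedy with $\epsilon=\min\{1,(K^2/T)^{1/5},(K^2\Lambda/T)^{1/3}\}$ and $\lambda$ as in Theorem 1 for $B=K^2/\epsilon$. Then*

$$R_T\le3\min\big\{K^{2/5}T^{4/5},\ (K^2\Lambda)^{1/3}T^{2/3}\big\}.$$

*(ii) Under (A4), for every $K\ge3$, $\min\{T^{4/5},\kappa^{-1/3}T^{2/3}\}$ is a polynomial-time lower bound on regret for $\sigma^1$.*

**Remark 2.** The exponent $4/5$ arises as follows. A positive semidefinite matrix with diagonal entries $1$ and $\tau$ can have off-diagonal entries of order $\sqrt\tau$. So while one output of a link increases with slope $\tau$, another can oscillate with slope $\sqrt\tau$. We use the oscillation to give two good arms a pseudorandom gap of about $\sqrt\tau$. The secret behind this gap leaks through a bad arm, with signal strength about $\tau$. An efficient learner must either pull the bad arm about $\tau^{-2}$ times or lose about $\sqrt\tau$ per round. These costs balance at $\tau=T^{-2/5}$.

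**Remark 3.** Suppose that $\kappa$ is a positive constant and all rewards are revealed. Then acting greedily with the estimator of Theorem 2(i) is efficient and has regret $\tilde O(\sqrt{dT})$. Unlimited computation achieves the same rate under bandit feedback. The exponent rises to $2/3$ only when computation and feedback are both restricted.

**Remark 4.** For $K=4$, the link $\sigma^1$ takes values in the probability simplex. The lower bound $T^{4/5}$ therefore applies to well-specified classification with four classes, in which the learner is told only whether its prediction was correct.

With two arms, there is no third arm in which to hide information, and the rate improves.

**Theorem 4.** *Let $K=2$.*

*(i) Assume (A1) and (A2). The two-arm policy, with $\gamma=2\sqrt{T/\mathcal E(2)}$ and $\lambda$ as in Theorem 1 for $B=2$, has $R_T\le4\min\{T^{3/4},\sqrt{\Lambda T}\}$.*

*(ii) Under (A4), $\min\{T^{3/4},(T/\kappa)^{1/2}\}$ is a polynomial-time lower bound on regret for $\sigma^1$.*

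### 5.1 Regret analysis for smooth, strongly monotone links

For $\beta\in(1,2]$, consider the following additional assumption.

**(A3)** The link is differentiable, and $\|\nabla\sigma_a(z)-\nabla\sigma_a(z')\|\le\|z-z'\|^{\beta-1}$ for every $a$ and all $z,z'\in\mathbb B$.

**Theorem 5.** *Let $\beta\in(1,2]$.*

*(i) Assume (A1)–(A3) with $\kappa>0$. The linearized policy with $\rho=T^{-1/(2+\beta)}$ and $\gamma=\rho^{-\beta}$ has*

$$R_T\le4K^4\Lambda^2\,T^{2/(2+\beta)}.$$

*(ii) The links $\sigma^{\beta,\kappa}$ satisfy (A3). Under (A4), for every $K\ge3$, $T^{2/(2+\beta)}$ is a polynomial-time lower bound on regret for $\sigma^\beta$.*

**Remark 5.** The case $\beta=1$ is Theorem 3 with constant $\kappa$. Because the link is known, its smoothness does not affect the statistical rate. It does determine the computational rate. For strongly monotone links and $K\ge3$, smoothness $\beta=2$ is exactly the threshold at which the gap closes.

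## 6 Discussion

Uniform exploration is statistically wasteful in this model, but under LWE it is optimal in the worst case once running time is counted. Any efficient improvement with three or more arms must use properties of the link beyond (A1) and (A2). Theorem 5 gives one such property.

The results have three limitations. The lower bounds are conditional on (A4) and lose a factor $T^\delta$. The hard links are constructed for the purpose, so we make no hardness claim about a particular familiar link such as softmax. Finally, we have not determined the optimal dependence on $K$ and $d$, or the joint dependence on $\kappa$ and $\beta$ when $\beta>1$ and $\kappa\to0$.

## 7 Proofs

We first construct the links and prove two lemmas that are used in all the lower bounds.

Fix a piecewise polynomial $C^3$ function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/8,1/8]$ and vanishes outside $(-1/5,1/5)$. Let

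$$G(u,y)=\eta\,u\,\psi(u)\,\big[\psi(y-\tfrac14)-\psi(y-\tfrac34)\big].$$

Choose the constant $\eta>0$ so that $\|\nabla^2G\|\le1/2$ and $\nabla^2G$ is 1-Lipschitz. The function $G$ vanishes unless $y\in[1/20,19/20]$. For $\zeta\in\{0,1\}$,

$$\nabla G(0,y)=\big((-1)^\zeta\eta,\ 0\big)\qquad\text{if }\big|y-\tfrac14-\tfrac\zeta2\big|\le\tfrac18.\tag{5}$$

List the pairs $(j,m)$ of nonnegative integers in order of increasing $j+m$, starting at index $i=1$. The index of $(j,m)$ is at most $(j+m+1)^2$. To this pair assign

$$I_i=\Big[\frac1{4(i+1)},\frac1{4i}\Big),\qquad h_i=2^{-m},\qquad\tau_i=\begin{cases}4^{-j}&\text{if }\beta=1,\\1&\text{if }\beta>1.\end{cases}$$

Let $H$ be the $C^1$ function with $H(0)=H'(0)=0$ whose second derivative equals $\tau_i$ in the interior of $I_i$ and $1$ outside $[0,1/4]$. For integers $0\le k<\lfloor|I_i|/h_i\rfloor$, put $c_{i,k}=\frac1{4(i+1)}+kh_i$ and

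$$G_{i,k}(u,v)=\tau_ih_i^{1+\beta}\,G\Big(\frac u{\sqrt{\tau_i}\,h_i},\frac{v-c_{i,k}}{h_i}\Big).$$

These functions have disjoint supports. Define

$$\Psi(u,v)=\frac{u^2}2+H(v)+\sum_{i,k}G_{i,k}(u,v).$$

Let $F$ be the $K\times2$ matrix with orthonormal columns

$$f_1=\frac{e_1-e_2}{\sqrt2},\qquad f_2=\begin{cases}(e_1+e_2)/\sqrt2&\text{if }K=2,\\e_3&\text{if }K=3,\\(e_3-e_4)/\sqrt2&\text{if }K\ge4.\end{cases}$$

Let $\bar\mu\in\mathbb R^K$ have its first two coordinates equal to $0.4$ and all others equal to $0.1$. The link is

$$\sigma^\beta(z)=\bar\mu+\tfrac1{100}F\,\nabla\Psi(F^\top z).\tag{6}$$

For $K=4$ its coordinates sum to one, as claimed in Remark 4.

**Lemma 1.** *For $\kappa\in[0,1/100]$, the link $\sigma^{\beta,\kappa}$ is the gradient of a convex function and satisfies (A1) and (A2). It satisfies (A3) if $\beta>1$. Moreover, $\|\sigma^{\beta,\kappa}(z)-\bar\mu\|\le1/40$ on $\mathbb B$.*

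*Proof.* The sum defining $\Psi$ is locally finite away from the line $v=0$. If $G_{i,k}$ is defined and $v\in I_i$, then $h_i\le|I_i|\le v$. So the sum is $O(|v|^{1+\beta})$ and its gradient is $O(|v|^\beta)$. Hence $\Psi$ is $C^1$ and $\nabla\Psi(0)=0$.

For $v$ in the interior of $I_i$, put $P=\operatorname{diag}(1,\sqrt{\tau_i})$. Then

$$\nabla^2\Psi=P\,\big(I+h_i^{\beta-1}\nabla^2G\big)\,P,$$

where $\nabla^2G$ is evaluated at the rescaled point, and is replaced by zero outside the supports. For $v\notin[0,1/4]$ the Hessian is $I$. Thus $0\preceq\nabla^2\Psi\preceq\frac32I$ outside countably many horizontal lines, which accumulate only at $v=0$.

Suppose that $\langle f_2,z-z'\rangle\ne0$. Integrating along the segment from $z'$ to $z$ gives

$$\sigma^{\beta,\kappa}(z)-\sigma^{\beta,\kappa}(z')=J(z-z')$$

for a symmetric matrix $J$ with $\kappa I\preceq J\preceq I/40$. Since $J^2\preceq J$, we obtain (A1), (A2) and the Lipschitz constant $1/40$. These inequalities extend to all pairs by continuity. The link is a gradient by (6), and its potential is convex because the link is monotone.

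Now let $\beta>1$. Then $\nabla^2\Psi=I+\sum\nabla^2G_{i,k}$ everywhere, including on $v=0$ by the gradient estimate above. For any $p,p'\in\mathbb R^2$,

$$\|\nabla^2G_{i,k}(p)-\nabla^2G_{i,k}(p')\|\le h_i^{\beta-1}\min\{1,\|p-p'\|/h_i\}\le\|p-p'\|^{\beta-1}.$$

At most two terms are nonzero at $p$ or $p'$. The factor $1/100$ in (6) then gives (A3). ∎

In particular, every mean lies in $[0.075,0.425]$, and every pull of an arm $a\ge3$ costs regret at least $1/4$.

**Lemma 2.** *Assume (A4), and fix $K\ge2$, $\beta\in[1,2]$, $C>0$ and $\nu\in(0,1)$. There is $c>0$ such that, for all sufficiently large $T$, some $d\le T^\nu$ has the following property.*

*Let $\kappa\in[0,1/100]$ and $\tau,\ell\in[1/T,1]$, with $\tau\ge\kappa$, and with $\tau=1$ if $\beta>1$. Put $\bar\Delta=\sqrt\tau\,\ell^\beta T^{-4\nu}$. For every algorithm of size $T^C$, there is an instance with link $\sigma^{\beta,\kappa}$, i.i.d. covariates in $\mathbb R^d$ and Bernoulli rewards, on which:*

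*(a) for a policy, $R_T\ge c\min\{(\tau\ell)^{-2},T\bar\Delta\}$, provided that $K\ge3$;*

*(b) for a policy, $R_T\ge cT\bar\Delta$, provided that $(\tau\ell)^{-2}\ge T$;*

*(c) for a regression algorithm, the prediction error is at least $c\bar\Delta^2$, provided that $(\tau\ell)^{-2}\ge T$.*

*Proof.* All $o(1)$ terms below are uniform in $\kappa,\tau,\ell$ and the algorithm.

**Step 1: Parameters.** Let $n=\lfloor T^{\nu/(c_0+3)}\rfloor$, $q=q(n)$, $N=(n+1)^2q$ and $d=n+2$. For large $T$ we have $d\le2N\le T^\nu$. Also, $T$ is bounded by a fixed polynomial in $n$.

Choose $i$ such that $h=h_i$ and $\tau_i$ satisfy

$$\tau/4<\tau_i\le\tau,\qquad\ell T^{-2\nu}/2<h\le\ell T^{-2\nu}.$$

This is possible with $j,m=O(\log T)$, and then $|I_i|=\Omega(\log^{-4}T)$. For large $T$ it follows that

$$2Nh\le\ell T^{-\nu}\le|I_i|\le1/8.\tag{7}$$

Put $v_0=c_{i,0}+(N+\frac14)h\in I_i$ and $\Delta=\eta\sqrt{\tau_i}\,h^\beta/(100\sqrt2)$. Then $\Delta$ is at least a constant multiple of $\bar\Delta$.

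**Step 2: The instance.** Identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$. Draw a uniform secret $\mathbf s$, LWE samples $(\mathbf a_t,b_t)$ with errors $\xi_t$, and independent fair bits $\zeta_t$, for $t\le T+1$. Set $b_t'=b_t+\zeta_t\lfloor q/2\rfloor\bmod q$, and

$$X_t=\Big(\frac12,\frac{\mathbf a_t}{2q(n+1)},\frac{b_t'}{2q(n+1)}\Big),\qquad\theta=\big(2v_0,\,-2(n+1)h\,\mathbf s,\,2(n+1)h\big).$$

Let $W^*=f_2\theta^\top$. We have $\|X_t\|\le1$, and $\|W^*\|_F^2\le\frac14+4N^2h^2\le1$ by (7). Given the covariates and the secret, the rewards are independent Bernoulli variables with means (1). For each fixed $\mathbf s$, this is a valid instance with i.i.d. covariates.

With the inner product taken over the integers, $W^*X_t=v_tf_2$, where

$$v_t=v_0+h\varphi_t,\qquad\varphi_t=\frac{b_t'-\langle\mathbf a_t,\mathbf s\rangle}q\in[-nq,1).$$

Hence $(v_t-c_{i,0})/h=N+\frac14+\varphi_t\in(0,2N)$. By (7), $v_t$ lies in one of the cells $[c_{i,k},c_{i,k}+h)$ of $I_i$.

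Let $\mathcal G$ be the event that $|\xi_t|\le q/16$ for all $t\le T+1$. By (A4), $\mathbb P(\mathcal G)=1-o(1)$. On $\mathcal G$, the distance from $\varphi_t$ to $\zeta_t/2$ modulo one is at most $\frac1{16}+\frac1{2q}\le\frac18$. So (5) and (6) give

$$\mu_t=\bar\mu+(-1)^{\zeta_t}\Delta\,(e_1-e_2)+\big(\kappa v_t+\tfrac1{100}H'(v_t)\big)f_2.\tag{8}$$

The first two coordinates of $f_2$ are equal. Therefore, on $\mathcal G$, the optimal arm is $1+\zeta_t$. Every other arm costs at least $2\Delta$, since $2\Delta\le1/4$ by Lemma 1.

Define $\tilde\mu_t$ by the right side of (8), with $v_0$ in place of $v_t$. This vector is a function of $\zeta_t$ alone. It has the same distance from $\bar\mu$ as $\sigma^{\beta,\kappa}(v_0f_2)$, so its coordinates also lie in $[0.075,0.425]$. On $\mathcal G$, the difference $\mu_t-\tilde\mu_t$ is a multiple of $f_2$, and

$$\|\mu_t-\tilde\mu_t\|\le(\kappa+\tau_i)Nh\le\tau\ell\,T^{-\nu}.\tag{9}$$

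**Step 3: Three experiments.** Let $\mathbb P_0$ be the law of the experiment in Step 2. Let $\mathbb P_1$ be the law when the rewards instead have means $\tilde\mu_t$. Let $\mathbb P_2$ be obtained from $\mathbb P_1$ by making the pairs $(\mathbf a_t,b_t)$ independent and uniform.

Under $\mathbb P_1$ and $\mathbb P_2$, we can draw the bits $\zeta_t$, the potential rewards of all arms, and the algorithm's coins before the pairs and independently of them. Once these are fixed, a circuit of size polynomial in $n$ computes the algorithm's outputs from the pairs. Each event $E$ used below can be decided from the outputs and the bits by such a circuit. Applying (A4) and averaging gives

$$|\mathbb P_1(E)-\mathbb P_2(E)|=o(1).\tag{10}$$

Under $\mathbb P_2$, the pair $(\mathbf a_t,b_t')$ is uniform for either value of $\zeta_t$. So $\zeta_t$ is independent of the past, $X_t$ and the algorithm's coins. Each round therefore has $A_t\ne1+\zeta_t$ with conditional probability at least $1/2$. Let $E_1$ be the event that this happens in at least $T/4$ rounds. The Azuma–Hoeffding inequality gives

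$$\mathbb P_2(E_1)\ge1-e^{-T/8}.\tag{11}$$

To compare $\mathbb P_0$ with $\mathbb P_1$, condition on the secret, the samples, their errors, the bits and the algorithm's coins. These variables have the same law in both experiments. Suppose that $\mathcal G$ holds. Only the rewards remain random. For $p,p'\in[0.075,0.425]$,

$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p')\big)\le\frac{(p-p')^2}{p'(1-p')}\le15(p-p')^2.\tag{12}$$

**Step 4: Part (a).** Let $M=\lceil(\tau\ell)^{-2}\rceil\le2(\tau\ell)^{-2}$. Let $E_2$ be the event that arms $a\ge3$ are pulled at least $M$ times in total. Stop the transcript at the $M$th such pull, or at time $T$ if there is none. Under the conditioning, the stopped transcript determines the event $E=E_1\cup E_2$.

Since $K\ge3$, the first two coordinates of $f_2$ vanish. Arms $1$ and $2$ thus have the same reward laws under $\mathbb P_0$ and $\mathbb P_1$. By the chain rule, (9) and (12), the conditional divergence between the stopped transcripts is at most

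$$15M(\tau\ell)^2T^{-2\nu}\le30\,T^{-2\nu}.$$

Pinsker's inequality, together with (10) and (11), gives $\mathbb P_0(E\cap\mathcal G)=1-o(1)$. On this event the sum of the gaps is at least $\min\{M/4,\,T\Delta/2\}$, and it is always nonnegative. This proves (a) on average over $\mathbf s$, and hence for some $\mathbf s$.

**Step 5: Parts (b) and (c).** Suppose that $(\tau\ell)^{-2}\ge T$. By (9) and (12), the conditional divergence between the complete $T\times K$ tables of rewards is at most $15T(\tau\ell)^2T^{-2\nu}=o(1)$. Hence $\mathbb P_0(E_1\cap\mathcal G)=1-o(1)$, and (b) follows as in Step 4.

For (c), let $\hat\zeta=I\{\hat m_1<\hat m_2\}$ and $E_3=\{\hat\zeta\ne\zeta_{T+1}\}$. Then $\mathbb P_2(E_3)=1/2$, so $\mathbb P_0(E_3\cap\mathcal G)=1/2-o(1)$. On this event, $\hat m_1-\hat m_2$ differs from $\mu_{T+1,1}-\mu_{T+1,2}$ by at least $2\Delta$. Therefore $\|\hat m-\mu_{T+1}\|^2\ge2\Delta^2$. Averaging over $\mathbf s$ completes the proof. ∎

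In the proofs of the lower bounds below, we may assume $\delta<1$, and we apply Lemma 2 with $\nu=\delta/9$. Then $cT^{-8\nu}\ge T^{-\delta}$ for large $T$.

### 7.1 Proof of Theorem 1

Put

$$r_t=(W_t-W^*)X_t,\qquad D_t=\langle\hat\mu_t-\mu_t,r_t\rangle,\qquad U_t=\|W_{t+1}-W^*\|_{V_t}^2.$$

Then $U_0\le\lambda$. Projection does not increase the distance to $W^*$, so expanding the square in (2) gives

$$U_t-U_{t-1}\le\kappa w_t\|r_t\|^2-2\langle g_t,r_t\rangle+\|g_t\|^2X_t^\top V_t^{-1}X_t.\tag{13}$$

We have $\mathbb E_t\langle g_t,r_t\rangle=w_tD_t$, and $\kappa\|r_t\|^2\le D_t$ by (A2). Taking expectations and summing yields

$$\mathbb E\sum_tw_tD_t\le\lambda+B\,\mathbb E\sum_tw_tX_t^\top V_t^{-1}X_t.$$

The last sum is at most $T/\lambda$. With $\lambda=\sqrt{BT}$, the right side is therefore at most $2\sqrt{BT}$.

If $\kappa>0$, the matrix determinant lemma gives

$$\kappa w_tX_t^\top V_t^{-1}X_t=1-\frac{\det V_{t-1}}{\det V_t}\le\log\frac{\det V_t}{\det V_{t-1}}.$$

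For $\lambda=1$ it follows that

$$\sum_tw_tX_t^\top V_t^{-1}X_t\le\kappa^{-1}\log\det V_T\le\Lambda,\tag{14}$$

and so $\mathbb E\sum_tw_tD_t\le1+B\Lambda\le2B\Lambda$. Finally, $\|\hat\mu_t-\mu_t\|^2\le D_t$ by (A1). ∎

### 7.2 Proof of Theorem 2

(i) We have $\|g_t\|^2\le K$, so Theorem 1 applies with $B=K$. The pairs $(W_t,X_t)$ and $(W_t,X_{T+1})$ have the same law. By Jensen's inequality, the prediction error is at most $\mathcal E(K)/T$.

(ii) Take $\tau=\max\{\kappa,T^{-1/2}\}$ and $\ell=1/(\tau\sqrt T)$, which lies in $[T^{-1/2},1]$. Then $(\tau\ell)^{-2}=T$ and $\bar\Delta^2=T^{-8\nu}/(\tau T)$. Apply Lemma 2(c). ∎

### 7.3 Proof of Theorem 3

(i) Since $\pi_t(a)\ge\epsilon/K$, Theorem 1 applies with $B=K^2/\epsilon$. If $a^*$ is optimal in round $t$, then

$$\mu_{t,a^*}-\mu_{t,\hat a_t}\le(\mu_{t,a^*}-\hat\mu_{t,a^*})+(\hat\mu_{t,\hat a_t}-\mu_{t,\hat a_t})\le\sqrt2\,\|\hat\mu_t-\mu_t\|.$$

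By the Cauchy–Schwarz inequality,

$$R_T\le\epsilon T+\sqrt{2T\,\mathcal E(K^2/\epsilon)}=\epsilon T+2\min\Big\{K^{1/2}T^{3/4}\epsilon^{-1/4},\ \sqrt{K^2\Lambda T/\epsilon}\Big\}.$$

If $\epsilon=(K^2/T)^{1/5}$, the first term in the minimum equals $\epsilon T$. If $\epsilon=(K^2\Lambda/T)^{1/3}$, the second does. If $\epsilon=1$, then $R_T\le T$. In every case $R_T\le3\epsilon T$.

(ii) Take $\tau=\max\{\kappa,T^{-2/5}\}$ and $\ell=(T\tau^{5/2})^{-1/3}$, which lies in $[T^{-1/3},1]$. Then

$$(\tau\ell)^{-2}=T\sqrt\tau\,\ell=\tau^{-1/3}T^{2/3}=\min\{T^{4/5},\kappa^{-1/3}T^{2/3}\}.$$

Apply Lemma 2(a). ∎

### 7.4 Proof of Theorem 4

(i) The non-greedy arm has probability $w_t\le1/2$. Hence $\mathbb E_t\|g_t\|^2\le2w_t$, and Theorem 1 applies with $B=2$.

Fix a round. Let $\hat y\ge0$ and $y$ be the estimated and true advantages of the greedy arm over the other arm, and let $x=|y-\hat y|$. Then $w_t=1/(2+\gamma\hat y)$ and $x^2\le2\|\hat\mu_t-\mu_t\|^2$.

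If $y\ge0$, the conditional regret is

$$w_ty\le w_t\hat y+w_tx\le\frac2\gamma+\frac{\gamma w_tx^2}4.$$

If $y<0$, it is at most

$$x-\hat y\le\frac{\gamma w_tx^2}4+\frac1{\gamma w_t}-\hat y=\frac{\gamma w_tx^2}4+\frac2\gamma.$$

Summing gives $R_T\le2T/\gamma+\gamma\mathcal E(2)/2=2\sqrt{T\mathcal E(2)}$, which implies the stated bound.

(ii) Use $\tau$ and $\ell$ from Section 7.2. Then $T\bar\Delta=T^{-4\nu}\sqrt{T/\tau}$. Apply Lemma 2(b). ∎

### 7.5 Proof of Theorem 5

(i) Recall that $Q=K^2\Lambda\ge4$.

**Number of exploration rounds.** Each exploration round multiplies $\det V_t$ by at least $1+\kappa\rho^2/(4Q)$. We have $\log\det V_T\le\kappa\Lambda$, and $\log(1+x)\ge x/2$ on $[0,1]$. So there are at most $8Q\Lambda/\rho^2\le2Q^2/\rho^2$ such rounds.

**Accuracy of the linearization.** We use the notation of Section 7.1. In an exploration round, $\|g_t\|\le K$. The variable $Z_t=D_t-\langle g_t,r_t\rangle$ is then conditionally centred and lies in an interval of length $2K\|r_t\|$. Hoeffding's lemma gives

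$$\mathbb E_t\exp\Big(\frac\kappa{2K^2}\big(2Z_t-\kappa\|r_t\|^2\big)\Big)\le1.$$

By the maximal inequality for nonnegative supermartingales, there is an event of probability at least $1-1/T$ on which every partial sum of $2Z_t-\kappa\|r_t\|^2$ over exploration rounds is at most $2K^2\kappa^{-1}\log T\le2Q$.

In exploration rounds, (13) and (A2) give

$$U_t-U_{t-1}\le2Z_t-\kappa\|r_t\|^2+K^2X_t^\top V_t^{-1}X_t.$$

In the other rounds $U_t=U_{t-1}$. On the event above, (14) therefore yields $U_t\le1+2Q+Q\le4Q$ for all $t$.

Let $\mathcal T$ be the set of linearization rounds. On the same event, every $t\in\mathcal T$ satisfies

$$\|r_t\|^2\le U_{t-1}\,X_t^\top V_{t-1}^{-1}X_t\le\rho^2.$$

By (A3), the bias $\alpha_t=L_{t,A_t}(W^*)-\mu_{t,A_t}$ then satisfies $|\alpha_t|\le\rho^\beta$. Since $\|\nabla\sigma_a\|\le1$, we always have $L_{t,a}\in[-2,3]$ on $\mathcal W$, and so $|\alpha_t|\le3$. Hence

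$$\mathbb E\sum_{t\in\mathcal T}\alpha_t^2\le T\rho^{2\beta}+9.$$

**Error of the second estimate.** For $t\in\mathcal T$, let $\Theta_t$ be the estimate before the update and $S_t$ the matrix after it. Put $x_t=\langle\phi_t,\Theta_t-W^*\rangle$, so that $L_{t,A_t}(\Theta_t)-\mu_{t,A_t}=x_t+\alpha_t$. As in (13), the potential $(\Theta-W^*)^\top S(\Theta-W^*)$ increases by at most

$$x_t^2-2\big(L_{t,A_t}(\Theta_t)-Y_t\big)x_t+9\,\phi_t^\top S_t^{-1}\phi_t.$$

Given the past, $X_t$ and $A_t$, the first two terms have mean $\alpha_t^2-(x_t+\alpha_t)^2$. The initial potential is at most $1$. Since $\|\phi_t\|\le1$, the argument for (14) gives $\sum_t\phi_t^\top S_t^{-1}\phi_t\le Kd\log(1+T)\le Q/2$. Therefore

$$\mathbb E\sum_{t\in\mathcal T}(x_t+\alpha_t)^2\le10+\tfrac92Q+T\rho^{2\beta}\le8Q\,T\rho^{2\beta},\tag{15}$$

where the last step uses $Q\ge4$ and $T\rho^{2\beta}\ge1$.

**Regret.** We repeat the argument of Foster and Rakhlin (2020). Let $\pi$ be given by (4), let $\mu$ be any mean vector, and let $a^*$ maximize $\mu$. The regret $\sum_a\pi(a)(\mu_{a^*}-\mu_a)$ equals

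$$\sum_a\pi(a)(m_{\hat a}-m_a)+\sum_a\pi(a)(m_a-\mu_a)+(\mu_{a^*}-m_{a^*})-(m_{\hat a}-m_{a^*}).$$

Write $\mathcal L=\sum_a\pi(a)(m_a-\mu_a)^2$. The first term is at most $K/\gamma$. The second is at most $\gamma\mathcal L/4+1/\gamma$. The third is at most $\gamma\mathcal L/4+1/(\gamma\pi(a^*))$. Also $1/\pi(a^*)\le K+\gamma(m_{\hat a}-m_{a^*})$, including when $a^*=\hat a$. So the regret is at most $3K/\gamma+\gamma\mathcal L/2$.

Sum this over $\mathcal T$, apply (15), and add the exploration rounds. With $\gamma=\rho^{-\beta}$,

$$R_T\le2Q^2\rho^{-2}+(3K+4Q)\,T\rho^\beta\le4Q^2\,T^{2/(2+\beta)}.$$

(ii) Assumption (A3) holds by Lemma 1. Take $\tau=1$ and $\ell=T^{-1/(2+\beta)}$. Then $\ell^{-2}=T\ell^\beta=T^{2/(2+\beta)}$. Apply Lemma 2(a). ∎
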